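# Discrete ICA without Document Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete independent component analysis (ICA) replaces the Dirichlet prior of latent Dirichlet allocation (LDA) by independent topic intensities with unknown laws, but it requires these intensities to generate the document length. We study what independence alone gives when the length is fixed, for linearly independent topics and intensities whose supports contain zero. For at least five topics and finite moments of order $\pm2$, we prove a dichotomy: the topics can be estimated from $N$ long documents at the rate $N^{-1/2}$, locally uniformly, if and only if at least two intensities are *not* gamma distributed. LDA is a singular point of this model. No fixed length identifies its topics, and error $\varepsilon$ in its neighborhood requires order $\varepsilon^{-a}$ documents, where $a$ is the largest Dirichlet parameter. Conversely, for balanced, positively skewed intensities with bounded fourth moments and mass at least of order $t^a$ below $t$, we give a polynomial-time algorithm. Up to factors polynomial in the problem size, it uses $\varepsilon^{-a}$ documents of length $\varepsilon^{-2}\log(2/\varepsilon)$. The first exponent is optimal, and so is the second among methods that use polynomially many documents.

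## 1 Introduction

Podosinnikova, Bach and Lacoste-Julien [1] observed that LDA [2] becomes an ICA model once the length of a document is modeled together with its content. Their cumulants then recover the topics without knowledge of the prior. The derivation depends on the length model, and their experiments show the cumulants failing on documents of fixed length [1, Fig. 2]. This leaves open whether independence makes topics learnable by itself, or only in combination with a parametric prior or a length model.

We show that, under the assumptions stated below, independence suffices for polynomial-time learning, although no moment method of fixed order can achieve this. We also characterize when it gives the usual rate $N^{-1/2}$. The exceptional law, which is the Gaussian in classical ICA [3], turns out to be the gamma law that underlies LDA.

## 2 Is independence enough without the document length?

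**Notation.** A corpus consists of $N$ independent count vectors $x_n$ over $M$ words. The topic matrix $D\in\mathbb R^{M\times K}$ has $K\ge2$ linearly independent columns $d_k$ in the probability simplex. We write $|\alpha|=\sum_k\alpha_k$, and $\|\cdot\|$ is the Euclidean or operator norm. As in [1], the error is
$$\mathrm{err}(\hat D,D)=\min_\pi\frac1{2K}\sum_k\|\hat d_{\pi(k)}-d_k\|_1 .$$

**Discrete ICA (DICA).** In the model of [1], the intensities $\alpha_1,\dots,\alpha_K$ are independent and $x_m\mid\alpha\sim\mathrm{Poisson}([D\alpha]_m)$. The length of a document is then a noisy measurement of $|\alpha|$.

**Normalized ICA (NICA).** We remove this measurement:
$$\alpha_1,\dots,\alpha_K\ge0\ \text{ independent},\qquad \theta=\alpha/|\alpha|,\qquad x\mid\theta\sim\mathrm{Multinomial}(L,D\theta).\tag{1}$$
Draws with $\alpha=0$ are discarded. We always assume that each $\alpha_k$ is non-constant and has $0$ in its support, which is the "well-grounded" condition of nonnegative ICA [4]. We write $\hat y=x/L$, and $L=\infty$ means that $\hat y=D\theta$. Gamma intensities with shapes $c_k$ and a common rate give exactly LDA. Longer documents can be cut to $L$ words, whatever mechanism produced their lengths.

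**Earlier work.** Three words per document suffice under a Dirichlet prior [5]. Recent work treats an unknown concentration [6] and linearly dependent topics [7], still under that prior. The closest work is that of Arabshahi and Anandkumar [8], who extend the three-word method to normalized infinitely divisible intensities with proportional Lévy exponents. Theorem 3.2 shows that no such formula exists once a single law is left free.

Geometric methods need no parametric prior. They rely on anchor words [9], nearly pure documents [10], or a scattering condition combined with a nonconvex program [11]. Nearly pure documents do identify $D$ in (1) when $L=\infty$. However, under a symmetric Dirichlet prior with parameter $a$, an $\varepsilon$-pure document has probability of order $\varepsilon^{(K-1)a}$. The conflict between normalization and ICA is also familiar in hyperspectral unmixing [12].

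## 3 Statistical limits of normalized ICA

### 3.1 The gamma dichotomy

Say that a sequence of models *approaches* a model if the topic matrices converge, the laws of the intensities converge weakly, and their moments of order $\pm2$ stay bounded. An estimator *attains the rate* $r_N$ at a model if its error is $O_P(r_N)$ along every sequence that approaches it.

**Theorem 3.1.** *Fix a NICA model with $K\ge5$ and $\mathbb E(\alpha_k^2+\alpha_k^{-2})<\infty$ for all $k$.*

*(a) If at least two intensities are not gamma distributed, the estimator (2) below attains the rate $N^{-1/2}+L^{-1}$ as $N,L\to\infty$.*

*(b) If $\alpha_2,\dots,\alpha_K$ are gamma distributed and $\mathbb E\alpha_1^{-p}<\infty$ for some $p\ge2$, then no estimator attains the rate $N^{-1/p}$, even with $L=\infty$.*

Taking $p=2$ gives the dichotomy for $L\ge\sqrt N$. For example, start from LDA with all $c_k>2$. If one intensity is made log-normal, no polynomial rate is attainable. If a second one is made log-normal, the rate becomes $N^{-1/2}$.

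The estimator uses the fact that, for disjoint sets $I,J$ of topics, the directions of $\theta_I$ and $\theta_J$ are independent. We measure their dependence with a kernel, as in [13, 14]. Let $\varphi(u)=(u^\nu/\sqrt{\nu!})_\nu\in\ell^2$ be the feature map of the kernel $e^{\langle u,v\rangle}$. Put $\phi_I(z)=\varphi(z_I/\|z_I\|)$, with value $0$ if $z_I=0$.

For a candidate topic matrix $B$, let $\hat\Psi(B)$ collect the following in one Hilbert-space vector:

- the residual $(\mathrm{Id}-BB^\dagger)\frac1N\sum_n\hat y_n\hat y_n^\top$;
- the empirical cross-covariances of $\phi_I(B^\dagger\hat y)$ and $\phi_J(B^\dagger\hat y)$, for all disjoint $I,J$ with $|I|=3$ and $|J|=2$.

Let $\hat D_0$ be the output of the successive projection algorithm (SPA) [10] on the first $\min(N,L)$ documents. With $\eta=N^{-1/2}+L^{-1}$, the estimator $\hat D$ minimizes, up to an additive $\eta$,
$$\|\hat\Psi(B)\|+\sqrt\eta\,\|B-\hat D_0\|.\tag{2}$$
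It uses no knowledge of the laws. Its analysis (Appendix B) rests on a characterization of the gamma law in the tradition of Lukacs [15] and of Khatri and Rao [16].

### 3.2 Lower bounds around LDA

**Theorem 3.2.** *Fix an LDA model with linearly independent topics, and let $a=\max_kc_k$.*

*(a) For every finite $L$, some NICA model with a different set of topics has exactly the same law of $x$.*

*(b) Let $m\ge0$ be an integer. If $m\ge1$, assume that $D$ has positive entries. For every small $\varepsilon$, there are two NICA models whose topic matrices are more than $2\varepsilon$ apart and whose laws of $x$ satisfy, for all $L$,*
$$\mathrm{TV}\le C_m\,\varepsilon^a(\varepsilon^2L)^{m/2}.$$
*For $m=0$ this includes $L=\infty$. The constant depends only on $m$ and the LDA model. Both models converge weakly to the LDA model as $\varepsilon\to0$. Both lie in the class $\mathcal P(a,A)$ of Section 4, with $A$ depending only on the LDA model.*

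Part (a) rules out any repair of the DICA cumulants at a fixed length. For part (b), an estimator with error at most $\varepsilon$ with probability $3/4$ under both models needs $N\cdot\mathrm{TV}\ge1/2$. Hence it needs $N\gtrsim\varepsilon^{-a}$. If $L\le\varepsilon^{-2+\kappa}$ for a fixed $\kappa>0$, it needs more documents than any power of $1/\varepsilon$.

With DICA lengths, the cumulants of [1] and the decomposition of [17] learn these same models from $O(\varepsilon^{-2})$ documents of bounded expected length. Thus the length is valuable even at the gamma-Poisson model, where it is independent of $\theta$ and its law does not involve $D$.

The quantitative lower bounds come from one identity.

**Lemma 3.3.** *Let $S$ be gamma distributed, let $\alpha>0$ be independent of $S$, and let $h>0$. There is a random variable $\alpha^h\ge0$, independent of $S$, such that $h+\alpha^h/S$ has the law of $\max(\alpha/S,h)$.*

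Up to scale, $x/S$ is the time at which a squared Bessel process started at $x$ reaches zero [18], and $\alpha^h$ is the position of this process at time $h$. Appendix A gives a direct proof. Geometrically, a facet of the topic simplex can be moved inward, and the change affects only the documents that the facet passes over.

## 4 A polynomial-time algorithm

By Theorem 3.1(b), a uniform guarantee for a class containing LDA requires some mass near zero. For $A\ge1$ and $0<a\le A$, let $\mathcal P(a,A)$ be the class of NICA models such that, for all $j,k$:

- **(A1)** $\mathbb E(\alpha_k+\alpha_k^4)\le Aa$;
- **(A2)** $\mathrm{cum}(\alpha_k,\alpha_k,\alpha_k)\ge a/A$;
- **(A3)** $\mathbb P(\alpha_k\le t)\ge(t/A)^a$ for $0<t\le1$;
- **(A4)** $\mathbb E\min(\alpha_k,t)\le A\,\mathbb E\min(\alpha_j,t)$ for $t>0$.

The laws may all differ, may have atoms, and need not be infinitely divisible. The parameter $a$ also measures sparsity and may tend to zero with $K$. For instance, one value of $A$ covers all LDA models with $c_k\in[a/2,a]$ and $a\le10$. The balance condition (A4) is automatic, after enlarging $A$, when $a$ is bounded below.

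**Theorem 4.1.** *For every $A$ there is a constant $C$ with the following property. Let the model belong to $\mathcal P(a,A)$, let $0<\sigma\le\sigma_K(D)$, and put $Q=M/(\sigma\min(a,1))$. For $\varepsilon\in(0,1)$, Algorithm 1 uses*
$$N\le Q^C\varepsilon^{-a}\quad\text{documents of any length}\quad L\ge Q^C\varepsilon^{-2}\log(2/\varepsilon).$$
*It performs at most $(Q/\varepsilon)^C$ arithmetic operations on the count vectors and returns $\hat D$ with $\mathrm{err}(\hat D,D)\le\varepsilon$ with probability at least $0.9$.*

The exponents do not depend on $K$, and those of $\varepsilon$ match Theorem 3.2. The algorithm first finds a rough direction for each topic. A linear program then turns this direction into an accurate facet of the simplex. Independence lets us locate a facet from documents in which *one* topic is nearly absent, whereas a pure document requires $K-1$ such topics.

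> **Algorithm 1.** The parameters $\delta,\eta,\beta$ are set in Appendix C.
>
> 1. Let $U$ hold the top $K$ left singular vectors of $[\hat y_1,\dots,\hat y_N]$. Put $u_n=U^\top\hat y_n$, with mean $\bar u$.
> 2. Compute directions $r_1,\dots,r_K$.
>    - *Case (a), $Ka\le\delta^{-2}$.* Run SPA on the $\hat y_n$ and multiply its outputs by $U^\top$.
>    - *Case (b), $Ka>\delta^{-2}$.* Let $W$ be the whitening matrix built from the top $K-1$ eigenpairs of the covariance of the $u_n$. Put $\mathcal T=\frac{\sqrt a}N\sum_n(W(u_n-\bar u))^{\otimes3}$. For $K^C$ standard Gaussian vectors $g$, take a unit eigenvector $z$ of the slice $\mathcal T(g)$ with largest absolute eigenvalue, signed so that $\tau=\mathcal T(z,z,z)\ge0$. Accept $z$ if $\tau\ge\delta^{1/4}$ and $\|\mathcal T(z)-\tau zz^\top\|\le\delta^{1/2}$. Keep a maximal set of accepted vectors at mutual distance at least $1$, and multiply them by $W^\dagger$.
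> 3. For each $k$, let $w_k$ maximize $\langle w,r_k\rangle$ subject to $\langle w,\bar u\rangle\le1$, $\|w\|_\infty\le\beta$, and $\langle w,u_n\rangle\ge-\beta\eta$ for all $n$.
> 4. Output the positive parts of the columns of $U[w_1,\dots,w_K]^{-\top}$, normalized to sum to one.

The Gaussian contraction in step 2 is taken from Ma, Shi and Steurer [19]. Rounding an approximate direction by a linear program is an idea from sparse recovery [20].

## 5 Conclusion

Within the class of Section 4, neither a Dirichlet prior nor a length model is needed to learn topics in polynomial time. Giving up both makes long documents necessary, and near an LDA model with some $c_k>2$ it also costs the rate $N^{-1/2}$. Three questions remain. We have not proved the dichotomy for $K=3,4$. We do not know whether (2) can be minimized in time polynomial in $K$. Finally, the degree of the polynomial in Theorem 4.1 depends on $A$, and it would be useful to remove this dependence.

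## A Appendix. The lower bounds

Constants in this appendix may depend on the fixed model and on $m$ and $p$.

### A.1 Proof of Lemma 3.3

By scaling, let $S$ have shape $b$ and rate $1$. The density of $x/S$ is
$$k(x,r)=x^br^{-b-1}e^{-x/r}/\Gamma(b).$$
Condition on $\alpha=x$. Draw $J\sim\mathrm{Poisson}(x/h)$ and $Y\sim h\cdot\mathrm{Gamma}(b+1+J,1)$, so that
$$\mathbb Ee^{-uY}=(1+hu)^{-b-1}e^{-xu/(1+hu)}.$$
Define $\pi_x(dy)=(x/y)^b\,\mathbb P(Y\in dy)$. Taking $u=1/r$ gives
$$\int k(y,r)\,\pi_x(dy)=k(x,r+h).$$
Integration over $r>0$ shows that $\pi_x$ has mass $\mathbb P(x/S>h)$. Give $\alpha^h$ the conditional law $\pi_x$, with the remaining mass at zero. Then $\alpha^h/S$ has the law of $(\alpha/S-h)_+$. ∎

The construction gives, for $t>0$ and integers $j\ge1$,
$$\mathbb P(\alpha^h>t\mid\alpha=x)\le(x/t)^b,\qquad\mathbb E[(\alpha^h)^j\mid\alpha=x]\le x^j+\mathbb EY^j\le C_j(x+h)^j.\tag{3}$$
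Moreover, $Y\to x$ in probability as $h\to0$, so $\alpha^h\to\alpha$ weakly.

### A.2 Moving a facet

Suppose that $\alpha_k$ is gamma with rate $\lambda_k$ for $k\ge2$. Then $S=\sum_{k\ge2}\lambda_k\alpha_k$ is gamma with rate $1$ and some shape $b$. It is independent of the vector $\omega=(\alpha_k/S)_{k\ge2}$. With $R=\alpha_1/S$,
$$D\theta\ \propto\ Rd_1+\sum_{k\ge2}\omega_kd_k.\tag{4}$$
Let $D^h$ have columns $d_1$ and $(d_k+h\lambda_kd_1)/(1+h\lambda_k)$. Then $\mathrm{err}(D^h,D)\asymp h$ for small $h$.

Denote by $(D^h,\alpha')$ the model with topics $D^h$, first intensity $\alpha'$, and other intensities $(1+h\lambda_k)\alpha_k$. It satisfies (4), with the original $d_k$, after $R$ is replaced by $h+\alpha'/S$. In both models this coefficient is independent of $\omega$. By Lemma 3.3, for every $L$, the model $(D^h,\alpha_1^h)$ is within total variation $\mathbb P(R<h)$ of the original one.

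### A.3 Proof of Theorem 3.1(b)

We modify $\alpha_1^h$ to control its negative moments. Let $\alpha'=\alpha_1^h$ if $\alpha_1^h>h$, and let $\alpha'$ be a fresh copy of $\alpha_1$ otherwise. For $t\ge h$, Lemma 3.3 gives
$$\mathbb P(\alpha_1^h\le t)\,\mathbb P(S\ge1)\le\mathbb P(R\le2t).$$
Integrating against $2t^{-3}dt$ yields $\mathbb E(\alpha')^{-2}\le\mathbb E\alpha_1^{-2}+C\,\mathbb ER^{-2}<\infty$. Together with (3), this shows that $(D^h,\alpha')$ approaches the original model as $h\to0$.

The total variation per document is at most $C\,\mathbb P(R\le2h)$. This is $o(h^p)$, because $\mathbb ER^{-p}<\infty$. Hence we can choose $h_N\to0$ so that $N^{1/p}h_N\to\infty$ while the total variation between the two corpora tends to zero. No estimator has error $O_P(N^{-1/p})$ under both. ∎

### A.4 Proof of Theorem 3.2(a)

Take unit rates, and let $\alpha_1$ have shape $a$ and density $p_1$. By (4), document probabilities given $R=r$ are linear combinations of $q_j(r)=(1+r)^{-j}$, for $0\le j\le L$. Put $g_{j,h}(x)=\mathbb Eq_j(h+x/S)$.

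The functions $g_{j,0}$ are linearly independent on $[1,2]$. Indeed, for bounded $q$, the function $x^{-b}\int q(r)k(x,r)\,dr$ is a Laplace transform in $x$. It vanishes on an interval only if $q=0$ almost everywhere.

The Gram matrix of the $g_{j,h}$ on $[1,2]$ therefore has a bounded inverse for small $h$. So there is a function $\psi$ supported on $[1,2]$, with $\|\psi\|_\infty\to0$ as $h\to0$, such that
$$\int g_{j,h}\,\psi=\mathbb Eq_j(R)-\mathbb Eq_j(R+h),\qquad0\le j\le L.$$
The equation for $j=0$ says that $\int\psi=0$, so $p_1+\psi$ is a density for small $h$. If $\alpha'$ has this density, then $(D^h,\alpha')$ has the same law of documents as the LDA model. ∎

### A.5 Proof of Theorem 3.2(b)

Keep the normalization of A.4, and let $h$ be a large constant multiple of $\varepsilon$. The first model is $(D^h,\alpha_1^h)$. Since $\mathbb P(R<h)\le Ch^a$, the LDA model itself serves as the second one when $m=0$. For $m\ge1$, the second model keeps $D$ and replaces $p_1$ by a density $p_1+\psi$, which we now construct.

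**Matching moments.** Write $f_\psi(r)=\int k(x,r)\psi(x)\,dx$ and $\hat\psi(s)=\int x^s\psi(x)\,dx$. Suppose that $\psi$ is bounded and supported on $[1,2]$, and that $\hat\psi(b+l)=0$ for $0\le l<m$. Expanding $e^{-x/r}$ gives $|f_\psi(r)|\le Cr^{-b-1-m}$, and $f_\psi$ decays rapidly at zero. The identity
$$\int r^sf_\psi(r)\,dr=\hat\psi(s)\,\Gamma(b-s)/\Gamma(b)$$
therefore extends analytically from $\mathrm{Re}\,s<b$ to $\mathrm{Re}\,s<b+m$.

At an integer $0\le j<m$, the right side is a nonzero multiple of $\hat\psi'(j)$ if $j-b$ is a nonnegative integer, and of $\hat\psi(j)$ otherwise. The corresponding functions $x^j\log x$ or $x^j$, together with the $x^{b+l}$, are linearly independent on $[1,2]$. We can thus choose such functions $\psi_0,\dots,\psi_{m-1}$ with $\int r^jf_{\psi_i}=\mathbf 1_{\{i=j\}}$.

Put $\mu_i=\mathbb E[(h^i-R^i)\mathbf 1_{\{R<h\}}]$, so that $\mu_0=0$ and $|\mu_i|\le Ch^{a+i}$. With $\tau=\Lambda h$, set
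$$\psi(x)=\sum_{i<m}\mu_i\tau^{-i-1}\psi_i(x/\tau).$$
Then $\int\psi=0$ and $|\psi|\le Ch^a/\tau$, while $p_1\ge c\tau^{a-1}$ on $[\tau,2\tau]$. For a large constant $\Lambda$ and small $h$, it follows that $|\psi|\le p_1/2$.

Let $\Delta$ be the difference between the laws of the coefficient of $d_1$ in (4) under the two models. By construction, its moments of order less than $m$ vanish, and $\int r^m\,d|\Delta|\le Ch^{a+m}$.

**Smoothing by the words.** Given $\omega$ and $\rho=r/(1+r)$, the tokens are independent with law $y=\rho d_1+(1-\rho)\sum_k\omega_kd_k$. The score $v=\partial_\rho y/y$ is centered, and it is bounded because $D$ is positive. The $j$-th derivative in $\rho$ of the joint mass function, divided by that function, equals
$$j!\sum_{|I|=j}\ \prod_{\ell\in I}v(\text{token }\ell).$$
The summands are orthogonal, so the derivative has $\ell_1$ norm at most $CL^{j/2}$. All derivatives of $\rho$ in $r\ge0$ are bounded. Hence the conditional probability $q(r)$ of any event satisfies $|q^{(m)}|\le CL^{m/2}$. Taylor's formula gives $|\int q\,d\Delta|\le Ch^{a+m}L^{m/2}$, as required.

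**Membership in the class.** All moments of positive order converge as $h\to0$, which gives (A1) and (A2). For (A3), use $p_1+\psi\ge p_1/2$ and the consequence $\mathbb P(\alpha_1^h\le t)\ge(1-2^{-b})\mathbb P(\alpha_1\le t/2)$ of (3). The other intensities are gamma with shapes at most $a$. Finally, every intensity satisfies $\mathbb E\min(\alpha_k,t)\asymp\min(t,1)$, which gives (A4). For small $h$, none of these constants depends on $m$. ∎

## B Appendix. Proof of Theorem 3.1(a)

Here and in Appendix C we use the following consequence of [10, Theorem 3].

**Fact.** *Let $\sigma\le\sigma_K(D)$ and $e<\sigma^3/(324\sqrt K)$. Suppose that every input point is within distance $e$ of the convex hull of the topics, and that every topic is within $e$ of an input point. Then SPA returns the topics, in some order, with error at most $81e/\sigma^2$ each.*

Along a sequence approaching the fixed model, every neighborhood of a vertex $e_k$ has probability bounded below under $\theta$. The word noise tends to zero in probability, uniformly over $\min(N,L)$ documents, because
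$$\mathbb P(\|\hat y-D\theta\|\ge L^{-1/2}+t)\le e^{-Lt^2}\tag{5}$$
by the bounded differences inequality. Hence $\hat D_0$ is consistent. We order its columns to match $D$.

### B.1 A characterization of the gamma law

A *test function on $I$* is a $C^1$ function of $\alpha_I/\|\alpha_I\|$.

**Lemma B.1.** *Let $|I|=3$, and suppose that some $\alpha_i$ with $i\in I$ is not gamma. If real numbers $p_i,q_i$ satisfy*
$$\sum_{i\in I}\big(p_i\,\mathbb E\partial_if+q_i\,\mathrm{cov}(\alpha_i,f)\big)=0$$
*for all test functions $f$ on $I$, then $p=q=0$.*

*Proof.* The relation extends to $f=\prod_i\alpha_i^{\mathrm it_i}$ with $\sum_it_i=0$. To see this, multiply $f$ by smooth cutoffs $\chi(n\alpha_i/\|\alpha_I\|)$, where $\chi=0$ near zero and $\chi=1$ on $[1,\infty)$. The gradients are bounded by $C\sum_i\alpha_i^{-1}$, so dominated convergence applies as $n\to\infty$.

For small $t_i$, division by $\mathbb Ef$ gives $\sum_ih_i(t_i)=0$, where $\mu_i=\mathbb E\alpha_i$ and
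$$h_i(t)=\frac{\mathrm it\,p_i\,\mathbb E\alpha_i^{\mathrm it-1}+q_i\,\mathbb E[(\alpha_i-\mu_i)\alpha_i^{\mathrm it}]}{\mathbb E\alpha_i^{\mathrm it}}.$$
Two of the three variables are free. Differentiating in them shows that the $h_i'$ equal one common constant. Since $h_i(0)=0$ and $h_i'(0)$ is imaginary, $h_i(t)=\mathrm i\lambda t$ for a common real $\lambda$. After the denominator is cleared, this extends to all real $t$ by analyticity, using the moments of order $\pm2$.

Fix $i$ and drop the index. Let $F$ be the distribution function of $\log\alpha$, and put $j(u)=\mathbb E[(\mu-\alpha)\mathbf 1_{\{\log\alpha\le u\}}]$. The function $j$ is integrable, is not identically zero, and satisfies $0\le j\le\mu F$. Integration by parts and uniqueness of Fourier transforms give
$$(\lambda-pe^{-u})\,dF(u)=q\,j(u)\,du.$$
There are three cases.

- If $q=0$, then $\lambda\alpha=p$ almost surely, so $p=\lambda=0$.
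- If $q\ne0$ and $p\ne0$, then $F$ is absolutely continuous near $-\infty$, with $F'\le Ce^uF$. Since $0$ is in the support of $\alpha$, we have $F>0$. So $\log F$ is bounded below, which contradicts $F(-\infty)=0$.
- If $q\ne0$ and $p=0$, then $\lambda\ne0$ and $F'=(q/\lambda)j$. As $j'=(\mu-e^u)F'$, we obtain $F'\propto\exp\{(q/\lambda)(\mu u-e^u)\}$. Thus $\alpha$ is gamma.

The non-gamma intensity must fall in the first case, so $\lambda=0$. Then every index falls in the first case. ∎

### B.2 Expansion of the criterion

Let $\Phi$ be any of $\phi_I$, $\phi_J$ and $\phi_I\otimes\phi_J$. Put $H=\max_k\theta_k^{-1}$, whose second moment is bounded along the sequence. Then $\|\Phi\|\le C$, $\|\nabla\Phi(\theta)\|\le CH$, and for every $z$,
$$\|\Phi(\theta+z)-\Phi(\theta)-\nabla\Phi(\theta)z\|\le CH^2\|z\|^2.$$
This follows from Taylor's formula when $H\|z\|\le1/2$, and from the first two bounds otherwise.

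Let $D$ be the topic matrix of the current model, $B=D+\Delta$, and $\xi=\hat y-D\theta$. Given $\theta$, the noise $\xi$ is centered and $\mathbb E\|\xi\|^2\le1/L$. For small $\Delta$,
$$B^\dagger\hat y=\theta-D^\dagger\Delta\theta+D^\dagger\xi+O(\|\Delta\|^2+\|\xi\|^2).$$
By the inequalities of Chebyshev and Markov, the sample mean of $\Phi(B^\dagger\hat y)$ is, uniformly in small $\Delta$,
$$\mathbb E\Phi(\theta)-\mathbb E[\nabla\Phi(\theta)D^\dagger\Delta\theta]+O_P(\eta+\|\Delta\|^2).$$
Up to an error of the same order, the residual is $-(\mathrm{Id}-DD^\dagger)\Delta\,\mathbb E[\theta\theta^\top]D^\top$. The cross-covariances of $\phi_I(\theta)$ and $\phi_J(\theta)$ vanish by independence. Therefore
$$\hat\Psi(D+\Delta)=\Lambda_N\Delta+O_P(\eta+\|\Delta\|^2)\tag{6}$$
for deterministic linear maps $\Lambda_N$. By uniform integrability, they converge to the corresponding map $\Lambda$ of the fixed model.

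### B.3 Injectivity and conclusion

Suppose that $\Lambda\Delta=0$ and that the columns of $\Delta$ sum to zero. The matrix $\mathbb E\theta\theta^\top$ is invertible, so the residual gives $\Delta=DE$ for some $E\in\mathbb R^{K\times K}$. By homogeneity and independence, the cross-covariances give
$$\sum_{i\in I,\,j\in J}\big(E_{ij}\,\mathbb E[\partial_if]\,\mathrm{cov}(\alpha_j,g)+E_{ji}\,\mathbb E[\partial_jg]\,\mathrm{cov}(\alpha_i,f)\big)=0.$$
This holds for monomials in the two directions. By $C^1$ approximation, it holds for all test functions $f$ on $I$ and $g$ on $J$.

Fix $i\ne j$. Since $K\ge5$ and two intensities are not gamma, we can choose $I$ containing $i$ and a non-gamma index, and $J=\{j,l\}$ disjoint from $I$. Lemma B.1 gives $E_{ji}\mathbb E\partial_jg+E_{li}\mathbb E\partial_lg=0$ for every $g$.

Put $R=\alpha_j/\alpha_l$. Take $g=G(R)$ with $G'(r)=\chi(r)(E_{ji}-E_{li}r)$, where $\chi\ge0$ is continuous with compact support in $(0,\infty)$. Then
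$$\mathbb E\big[\chi(R)(E_{ji}-E_{li}R)^2/\alpha_l\big]=0.$$
Since $\chi$ is arbitrary and $R$ is not constant, $E_{ji}=0$. Thus $E$ is diagonal, and the column sums force $E=0$. It follows that $\|\Lambda_N\Delta\|\ge c\|\Delta\|$ for large $N$ and all $\Delta$ with zero column sums.

Comparing the values of (2) at $\hat D$ and $D$ gives
$$\|\hat\Psi(\hat D)\|+\sqrt\eta\,\|\hat D-\hat D_0\|\le O_P(\eta)+\sqrt\eta\,\|D-\hat D_0\|.$$
This shows first that $\Delta=\hat D-D$ is $o_P(1)$. Combined with (6), it then gives
$$c\|\Delta\|\le O_P(\eta+\|\Delta\|^2)+\sqrt\eta\,\|\Delta\|.$$
Hence $\|\Delta\|=O_P(\eta)$. ∎

## C Appendix. Proof of Theorem 4.1

All constants now depend only on $A$. Put $a_0=Ka$, $\mu=\mathbb E\alpha$, $s=|\mu|$, $\xi=\alpha-\mu$, $v_k=\mathbb E\xi_k^2$ and $\kappa_k=\mathbb E\xi_k^3$. Conditions (A1) and (A2), with the inequalities $\kappa_k^2\le v_k\mathbb E\xi_k^4$ and $\mathbb E\alpha_k^2\le c\mu_k+(\mathbb E\alpha_k^4\,\mathbb P(\alpha_k\ge c))^{1/2}$, give
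$$\mu_k\asymp v_k\asymp\kappa_k\asymp a,\qquad\mathbb P(\alpha_k\ge c)\ge ca.\tag{7}$$
In computations we use the product law of $\alpha$, with $\theta=0$ when $\alpha=0$, and condition on $\alpha\ne0$ afterwards.

### C.1 Three estimates

**Lemma C.1.** *With $\gamma=ca/(1+a_0)$, every $w$ satisfies*
$$\mathbb E|\langle w,\theta\rangle|\ge\gamma\big(\|w\|+\|w\|_1/(1+a_0)\big).$$

*Proof.* Take an independent copy $\alpha'$, and put $Y_j=|\alpha_j-\alpha_j'|$ and $\Sigma=|\alpha|+|\alpha'|$. Swapping $\alpha_j$ and $\alpha_j'$ preserves $Y$ and $\Sigma$. Khintchine's inequality therefore gives
$$2\,\mathbb E|\langle w,\theta\rangle|\ge\mathbb E\frac{|\langle w,\alpha-\alpha'\rangle|}{\Sigma}\ge c\,\mathbb E\frac{\|w\circ Y\|}{\Sigma},$$
where $\circ$ is the entrywise product. By Jensen's inequality, the last expectation is at least $\|w\|\min_j\mathbb E(Y_j/\Sigma)$. By Cauchy–Schwarz and $\|Y\|\le\Sigma$, it is also at least $\|w\|_1\min_j\mathbb E(Y_j/\Sigma)^2$.

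Put $V=\alpha_j+\alpha_j'+2Aa_0$. For $p=1,2$, Jensen's inequality in the other coordinates and then Cauchy–Schwarz give
$$\mathbb E(Y_j/\Sigma)^p\ge\mathbb E(Y_j/V)^p\ge\frac{(\mathbb EY_j^2)^2}{\mathbb E[Y_j^{4-p}V^p]}\ge\frac{ca}{(1+a_0)^p}.\qquad∎$$

Conditioning on $\alpha\ne0$ only increases the left side of the lemma. In particular, the mean $m$ of $\theta$ in the model satisfies $m_k\ge\gamma$, and $\mathbb E\theta\theta^\top\succeq\gamma^2\mathrm{Id}$.

For the next two lemmas, assume $a_0>\delta^{-2}$ with $\delta$ small. Their constants do not depend on $\delta$. By (7), we can fix a constant $c_*>0$ with $\sum_k\mathbb E\min(\alpha_k,1)\ge4c_*a_0$. Let $\mathcal G=\{|\alpha|\ge c_*a_0\}$.

**Lemma C.2.** *We have $\mathbb P(\mathcal G^c)\le e^{-ca_0}$ and $\mathbb E[\theta_k\mathbf 1_{\mathcal G^c}]\le Ce^{-ca_0}/K$. Consequently $m_k\le C/K$.*

*Proof.* The event $\mathcal B=\{\sum_l\min(\alpha_l,1)<c_*a_0+2\}$ contains $\mathcal G^c$. By Chernoff's bound, it has probability at most $e^{-ca_0}$. For $j\ne k$, put $S_j=\sum_{l\ne j,k}\alpha_l$. Conditioning on $S_j$ and using (A4), with a limit if $S_j=0$, gives
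$$\mathbb E[\theta_k\mathbf 1_{\mathcal G^c}]\le A\,\mathbb E\big[\min(1,\alpha_j/S_j)\mathbf 1_{\{S_j<c_*a_0\}}\big]\le2A\,\mathbb E\Big[\frac{\alpha_j}{\alpha_j+S_j}\mathbf 1_{\mathcal B}\Big],$$
where $0/0=0$. The fractions sum to at most one over $j\ne k$, so averaging proves the second bound. On $\mathcal G$ we have $\theta_k\le\alpha_k/(c_*a_0)$, which gives the last claim. ∎

**Lemma C.3.** *Let $X=s\theta-\mu$ and $\Pi=\mathrm{Id}-\mu\mathbf 1^\top/s$, and let $T$ be the third central moment tensor of $X$ in the model. In operator norm,*
$$\mathrm{cov}(X)=\Pi\,\mathrm{diag}(v)\,\Pi^\top+O(\delta a),\qquad T=\sum_k\kappa_k(\Pi e_k)^{\otimes3}+O(\delta a).$$
*Moreover, $\|T(u)\|_F\le Ca$ for every unit vector $u$.*

*Proof.* Put $\lambda=s/|\alpha|$ and $\zeta=|\alpha|-s$. Then $X=\lambda\Pi\xi$ and $\|\Pi\|\le C$. For $p=1,2,3$, we have $|\lambda^p\mathbf 1_{\mathcal G}-1|\le C|\zeta|/a_0$.

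For a unit vector $u$, let $Y=\langle u,\Pi\xi\rangle$. Independence gives
$$\mathbb EY^2+\mathbb EY^4\le Ca,\qquad\mathbb E\zeta^2\le Ca_0,\qquad\mathbb E\zeta^2Y^2\le Caa_0.$$
By Cauchy–Schwarz, $\mathbb E[\langle u,X\rangle^p\mathbf 1_{\mathcal G}]-\mathbb EY^p$ is $O(\delta\sqrt a)$ for $p=1$ and $O(\delta a)$ for $p=2,3$.

On $\mathcal G^c$, Lemma C.2 and $\langle u,\theta\rangle^2\le\sum_ku_k^2\theta_k$ give
$$\mathbb E[\langle u,X\rangle^2\mathbf 1_{\mathcal G^c}]\le Caa_0e^{-ca_0}.\tag{8}$$
Since $\|X\|\le2s$, this event contributes errors of the same orders as above. So does the conditioning on $\alpha\ne0$. Centering and polarization prove the first two claims.

Now let $B$ be symmetric with $\|B\|_F=1$, and put $q=(\Pi\xi)^\top B(\Pi\xi)$. Independence gives $\mathrm{var}(q)\le Ca$, and $|\mathbb Eq|\le Ca\sqrt K$. Hence
$$\mathbb E[(\lambda^2q-\mathbb Eq)^2\mathbf 1_{\mathcal G}]\le Ca+Ca^2K/a_0\le Ca.$$
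On $\mathcal G^c$, use $(X^\top BX)^2\le4s^2\|BX\|^2$ and apply (8) to the rows of $B$. Since also $(\mathbb Eq)^2\,\mathbb P(\mathcal G^c)\le Ca$, we obtain $\mathrm{var}(X^\top BX)\le Ca$. The same bound holds after centering $X$, because $\|\mathbb EX\|\le C$. Cauchy–Schwarz then gives $|\langle T(u),B\rangle|\le Ca$. ∎

### C.2 Parameters and dimension reduction

We first choose $\delta$ as a small constant. Then we set
$$\beta=\frac4{\gamma\sigma},\qquad\rho=Q^{-C_0},\qquad\eta=\varepsilon Q^{-C_1},\qquad N=\lceil Q^{C_2}\eta^{-a}\rceil,$$
with $C_0,C_1,C_2$ large and chosen in this order. Call a quantity *negligible* if these choices can make it smaller than any prescribed power of $1/Q$. Factors written $Q^C$ in the error bounds do not depend on these choices. Each of the boundedly many sampling statements below holds, simultaneously for all indices, with probability as close to one as we wish.

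If $L\ge C\eta^{-2}\log N$, then (5) gives $\|\hat y_n-D\theta_n\|\le\eta$ for all $n$. The matrix $\Theta=[\theta_1,\dots,\theta_N]$ has least singular value at least $\gamma\sqrt N/2$. Optimality of the singular subspace gives $\|(\mathrm{Id}-UU^\top)D\Theta\|\le2\eta\sqrt N$, and therefore
$$\|(\mathrm{Id}-UU^\top)D\|\le4\eta/\gamma.\tag{9}$$
Thus $\bar D=U^\top D$ has least singular value at least $\sigma/2$. The empirical moments of $\bar D^{-1}u_n$, up to order three, differ negligibly from the moments of $\theta$. We write $\hat m=\bar D^{-1}\bar u$.

### C.3 The rough directions

We show that, after relabeling, $\bar D^{-1}r_k$ is a positive multiple of $e_k+f_k$, where
$$\langle f_k,e_k\rangle=0,\qquad\hat m_k\|f_k\|\le\gamma/4.\tag{10}$$

**Case (a).** By (7) and (A3), the event that $\alpha_k\ge c$ and all other intensities are at most $\rho$ has probability at least $ca(\rho/A)^{a_0}$. Since $a_0\le\delta^{-2}$, the corpus contains such a document for each $k$. The Fact of Appendix B then makes $f_k$ negligible.

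**Case (b).** The vector $X$ lies in the hyperplane $\mathbf 1^\perp$, on which $\|\Pi^\top u\|\ge\|u\|$. By Lemma C.3, its covariance there has eigenvalues of order $a$. In particular $\|W\|\le Q^C$.

Let $V$ be the restriction of $W\bar D/s$ to $\mathbf 1^\perp$. Up to negligible errors, $V$ whitens $X$, so its singular values are of order $a^{-1/2}$. Since $W^\dagger$ is the empirical covariance times $W^\top$, we also have $s\bar D^{-1}W^\dagger=V^{-1}$ up to a negligible error.

Let $Z$ have columns $z_k=\sqrt{v_k}\,V\Pi e_k$. Then $ZZ^\top=\mathrm{Id}+O(\delta)$. The kernel of $Z$ is spanned by the unit vector $\nu\propto(\mu_k/\sqrt{v_k})_k$, whose entries are $O(K^{-1/2})=O(\delta)$. Hence $Z^\top Z=\mathrm{Id}-\nu\nu^\top+O(\delta)$ and $Z^\top z_k=e_k+O(\delta)$. Lemma C.3 gives, with $t_k\in[c,C]$,
$$\mathcal T=\sum_kt_kz_k^{\otimes3}+O(\delta),\qquad\mathcal T(z_k)=t_kz_kz_k^\top+O(\delta),\qquad\|\mathcal T(u)\|_F\le C\|u\|.\tag{11}$$

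*Every topic is found.* Write $g=g_1z_k/\|z_k\|+g^\perp$. For symmetric matrices $T_i$ of size at most $K$ and independent standard Gaussians $g_i$, [21, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_ig_iT_i\Big\|\le\sqrt{2\log(2K)}\,\Big\|\sum_iT_i^2\Big\|^{1/2}.$$
With the last bound in (11), this shows that $\|\mathcal T(g^\perp)\|\le C\sqrt{\log K}$ with probability at least $1/2$. Independently, $g_1\ge\delta^{-1}\sqrt{\log K}$ with probability at least $K^{-C/\delta^2}$. On both events, $\mathcal T(g)/g_1=t_kz_kz_k^\top+O(\delta)$. The signed eigenvector is then $z_k+O(\delta)$ and is accepted. Polynomially many trials suffice for all $k$.

*Nothing else is accepted.* Let $z$ be accepted. Since $\tau=\sum_kt_k\langle z,z_k\rangle^3+O(\delta)$ and $\|Z^\top z\|\le2$, some $k$ has $|\langle z,z_k\rangle|\ge c\delta^{1/4}$. The symmetry $\mathcal T(z)z_k=\mathcal T(z_k)z$ gives
$$|\langle z,z_k\rangle|\,\|\tau z-t_kz_k\|=O(\delta^{1/2}).$$
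Thus $z=z_k+O(\delta^{1/4})$. As $\|z_j-z_k\|=\sqrt2+O(\delta)$ for $j\ne k$, exactly one vector is kept for each topic.

It follows that $\bar D^{-1}r_k$ is a positive multiple of $\Pi e_k+O(\delta^{1/4})$. This equals $e_k+O(\delta^{1/4})$, because $\|\mu/s\|=O(\delta)$. In this case $\hat m_k\le C/K$ and $\gamma\ge c/K$, so (10) holds for small $\delta$.

### C.4 The linear program

Fix $k$, and use the coordinates $\omega=\bar D^\top w$. The point $\omega=e_k/\hat m_k$ is feasible, since the corresponding $w$ has Euclidean norm at most $\beta$. Every feasible point satisfies
$$\|\omega\|\le K\beta,\qquad\langle\omega,\theta_n\rangle\ge-2K\beta\eta\quad\text{for all }n.\tag{12}$$
Write $\omega'=\omega-\omega_ke_k$. We claim that every feasible point also satisfies
$$\langle\omega',\hat m\rangle\ge\tfrac\gamma2\|\omega'\|-Q^C\eta.\tag{13}$$
Since $\hat m-m$ is negligible, it suffices to prove this with $m$ in place of $\hat m$ and $3\gamma/4$ in place of $\gamma/2$. Below, $t_-=\max(-t,0)$.

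**Case (a).** For each $j\ne k$, consider the event that $\alpha_j\ge c$, $\alpha_k\le\eta$, and all other intensities are at most $\rho$. Its probability is at least $ca(\rho/A)^{a_0}(\eta/A)^a$, so it occurs in the corpus. Applying (12) to such a document gives
$$(\omega_j)_-\le C\sqrt K\rho\,\|\omega'\|+Q^C\eta.$$
The claim follows from $\langle\omega',m\rangle\ge\gamma\|\omega'\|-2\max_{j\ne k}(\omega_j)_-$.

**Case (b).** Regard the corpus as the nonzero terms of an i.i.d. sequence of intensity vectors. Among the first $N$ terms, some number $N'\ge cQ^{C_2}$ have $\alpha_k\le\eta$. By independence, the other coordinates of these terms are i.i.d. with their original law. By (12), each such term, zero or not, satisfies
$$\langle\omega',\alpha\rangle_-\le K\beta\eta\,(1+2|\alpha|).$$

Consider the deviation between the empirical and true means of $\langle u,\alpha\rangle_-$. By symmetrization and contraction, its supremum over unit vectors $u\perp e_k$ has expectation at most $C\sqrt{a_0/N'}$. Apply Markov's inequality to this supremum and to the empirical mean of $|\alpha|$. This gives
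$$\mathbb E\langle\omega',\alpha\rangle_-\le\rho\|\omega'\|+Q^C\eta.$$
Splitting according to $\mathcal G$ and using Lemma C.2, we get
$$\mathbb E\langle\omega',\theta\rangle_-\le C\rho\|\omega'\|+Q^C\eta+Ce^{-ca_0}\|\omega'\|_1/K.$$
Now write $\mathbb E\langle\omega',\theta\rangle=\mathbb E|\langle\omega',\theta\rangle|-2\,\mathbb E\langle\omega',\theta\rangle_-$ and apply Lemma C.1. For small $\delta$, the $\ell_1$ term of that lemma absorbs the last term above. Dividing by $\mathbb P(\alpha\ne0)\ge1/2$ proves the claim.

**Conclusion.** Let $\omega$ be optimal. Comparing it with $e_k/\hat m_k$, and using (10) and the constraint $\langle\omega,\hat m\rangle\le1$, we obtain
$$1\le\hat m_k\omega_k+\tfrac\gamma4\|\omega'\|\le1-\langle\omega',\hat m\rangle+\tfrac\gamma4\|\omega'\|.$$
By (13), $\|\omega'\|\le Q^C\eta$. The same display then gives $|\omega_k-1/\hat m_k|\le Q^C\eta$. Therefore
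$$[w_1,\dots,w_K]^\top\bar D=\mathrm{diag}(\hat m)^{-1}+O(Q^C\eta).$$
Together with (9), this shows that the matrix in step 4 equals $D\,\mathrm{diag}(\hat m)+O(Q^C\eta)$. Since $\hat m_k\ge\gamma/2$, the normalized columns have $\ell_1$ error at most $Q^C\eta\le\varepsilon$.

As $a\le A$, the values of $N$ and $L$ have the stated form. The algorithm solves polynomially many eigenvalue problems and linear programs of polynomial size, each to inverse polynomial accuracy. ∎
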